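# Reference Point Complexity of Error Compensated Proximal SGD and RDA

Claude

*Autonomous unpublished manuscript*

## Abstract

The error compensated proximal SGD and regularized dual averaging (RDA) methods of Qian, Dong, Richtárik and Zhang subtract the gradient at a reference point before compressing. Each reference point costs one uncompressed round. We determine what $N$ such rounds buy in $k$ iterations, for $L$-smooth convex composite problems with exact local gradients. In the worst case over contraction compressors with parameter $\delta\le 1/2$, the best predetermined stepsizes and refresh times give the proximal method an error of order $(\delta^2k)^{-(1-2^{-N})}$, for $N\le\log_2\log_2(\delta^2k)$. With a constant stepsize the order is $(\delta^2k)^{-N/(N+1)}$. For Euclidean RDA with a constant stepsize at most $\delta/L$ it is $(\delta k)^{-2N/(2N+1)}$. These two rates hold for up to logarithmically many reference points. Under a bound on the sum of the stepsizes, the exponent $1-2^{-N}$ cannot be improved by TopK, RandK, or any other zero-respecting rule for sparse messages. In high enough dimension this remains true for adaptive schedules, up to logarithmic factors. The lower bounds concern these update rules, not all distributed algorithms.

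## 1. Introduction

When training data are spread over $n$ nodes, a regularized convex model is fitted by solving

$$\min_{x\in\mathbb R^d}P(x):=f(x)+\psi(x),\qquad f=\frac1n\sum_{\tau=1}^nf^{(\tau)},\qquad f^{(\tau)}=\frac1m\sum_{i=1}^mf_i^{(\tau)}.\tag{1}$$

Node $\tau$ holds the smooth convex losses $f_i^{(\tau)}$, and $\psi$ is proper, closed and convex. We fix a minimizer $x^*$ and write $\sigma^2=\frac1{nm}\sum_{\tau,i}\|\nabla f_i^{(\tau)}(x^*)-\nabla f^{(\tau)}(x^*)\|^2$. The case $m=1$ is that of exact local gradients.

Qian et al. [10] proposed two compressed methods for (1). In both, the nodes exchange their full gradients at a reference point and afterwards compress only differences from these gradients. The reference point is refreshed with probability $p$ per iteration.

For $p=0$, their proximal method has error $O(1/(\delta\sqrt k))$, and this bound is no better when $\sigma=0$. For $p>0$, the leading term becomes $O(\sigma/\sqrt{\delta k})$, but a term of order $1/(pk)$ appears. That term vanishes only if the number of uncompressed rounds tends to infinity. This leaves open what a given number of reference points can achieve, which is the question studied here.

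### 1.1. Reference points

The obstruction can be described informally. Suppose the reference gradient is $(1,1)^\top$ and the true gradient has since dropped to zero. A Top1 message cancels one coordinate at a time, so the iterate oscillates across the diagonal with an amplitude of about the stepsize $\gamma$. Now confine the iterate to a cone of opening $1/\sqrt k$ whose axis is a third coordinate. Each projection moves the iterate by about $\gamma/\sqrt k$ along the axis, always in the same direction. The total displacement is about $\gamma\sqrt k$, and the error vector never records it.

**Error compensation.** The technique goes back to [12], and [14] analyzes it for $\psi=0$. Berg Thomsen et al. [1] give tight rates for unconstrained strongly convex problems, and use oscillating compression errors to construct cycles on heterogeneous data. He et al. [4] prove lower bounds for a broad class of compressed algorithms. With exact gradients on convex problems these have order $1/(\delta k)^2$, far below the rates obtained here. Horváth and Richtárik [5] argue from upper bounds that unbiased compression is preferable to error compensation.

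**Learned shifts.** Other methods update the subtracted vector in every iteration, as DIANA does [8]. For problem (1), error compensated loopless SVRG [11] reaches the rate $O(1/(\delta^2k))$ in this way. Gao et al. [3] combine a learned shift with dual averaging and, for $\sigma=0$, obtain $O(1/(\delta k))$ with three uncompressed rounds. They also explain why the usual analysis breaks down for the proximal update. Our lower bounds show that the update of [10] itself cannot reach the rate $1/k$ with a bounded number of reference points.

**Variance reduction.** Upper bounds that count full gradients appear in [7, 13]. Our doubly exponential schedule follows the same pattern as those of Song et al. [13] and of batched bandits [9]. The main contribution here is the lower bounds, whose instances have no sampling noise and no heterogeneity. We know of no earlier lower bound in terms of the number of reference points for error compensated methods.

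### 1.2. Contributions

The lower bounds below apply to the last iterate and to the stepsize-weighted average, among other outputs.

(i) For the proximal method with exact gradients and a worst-case contraction compressor with $\delta\le1/2$, the optimal error over predetermined schedules is $\Theta((\delta^2k)^{-(1-2^{-N})})$ when $\delta^2k\ge2^{2^N}$. The stepsizes may be arbitrarily large. Over constant stepsizes it is $\Theta((\delta^2k)^{-N/(N+1)})$ when $\delta^2k\ge2^{22N}$.

(ii) For $K$-sparse zero-respecting messages, let $T=nKk/d\ge2^{N+1}$ and $d\ge2nK+2$. If the stepsizes sum to at most $T^{1+2^{-N}}/L$, the optimal error with exact gradients and a predetermined schedule is $\Theta(T^{-(1-2^{-N})})$. Memoryless random sparsification attains it. When $d\ge72nK\log_2^2T$, adaptive schedules gain at most a factor $O(\log^4T)$.

(iii) For Euclidean RDA with exact gradients, a worst-case compressor with $\delta\le1/2$, predetermined refresh times and a constant stepsize at most $\delta/L$, the optimal error is $\Theta((\delta k)^{-2N/(2N+1)})$ when $\delta k\ge2^{N+1}$.

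## 2. Gradient Compression Methods

A possibly random map $Q$ is a *contraction compressor* with parameter $\delta\in(0,1]$ if

$$\mathbb E\|x-Q(x)\|^2\le(1-\delta)\|x\|^2\quad\text{for all }x.\tag{2}$$

TopK and RandK satisfy (2) with $\delta=K/d$. Our hardest member of this class changes only two coordinates. With $s_+=\max\{s,0\}$ and $\operatorname{sgn}0=1$, define

$$Q_\delta(x)=x+\tfrac{1-\delta}{2}\,(|x_2|-x_1)_+\,(1,\operatorname{sgn}x_2,0,\dots,0)^\top.\tag{3}$$

It satisfies (2), because $\|x-Q_\delta(x)\|^2=\frac{(1-\delta)^2}2(|x_2|-x_1)_+^2\le(1-\delta)^2\|x\|^2$.

This compressor saves no communication. Its role is to show what can be deduced from (2) alone. Practical sparsifiers are covered by the following condition on the message $y_\tau^t$ that node $\tau$ sends after computing the gradient differences $g_\tau^0,\dots,g_\tau^t$.

**Assumption 2.1** *Each $y_\tau^t$ has at most $K$ nonzero entries. It vanishes in every coordinate in which $g_\tau^0,\dots,g_\tau^t$ all vanish.*

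The second requirement is a zero-respecting condition in the sense of [2]. TopK and RandK satisfy Assumption 2.1, with or without error compensation, rescaling or local momentum.

## 3. Error Compensated Proximal SGD

Algorithm 1 is the method of [10] with three choices left free: the stepsizes, the refresh times, and the position of each reference point in the convex hull of the past iterates. The first two form the *schedule*. The number $N$ includes the initial reference point, so $p=0$ in [10] corresponds to $N=1$.

> **Algorithm 1: Error compensated proximal SGD with $N$ reference points**
>
> **Parameters:** stepsizes $\gamma_0,\dots,\gamma_{k-1}>0$; times $0=t_0\le t_1\le\dots\le t_N=k$
>
> **Initialization:** $x^0\in\operatorname{dom}\psi$; $e_\tau^0=0$
>
> **For** stage $j=1,\dots,N$:
> 1. Choose $w_j\in\operatorname{conv}\{x^0,\dots,x^{t_{j-1}}\}$ and exchange all $\nabla f^{(\tau)}(w_j)$ uncompressed.
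> 2. **For** $t=t_{j-1},\dots,t_j-1$:
>    - Each node samples $i\in[m]$ uniformly and independently, and sets $g_\tau^t=\nabla f_i^{(\tau)}(x^t)-\nabla f^{(\tau)}(w_j)$.
>    - It sends $y_\tau^t=Q(e_\tau^t+\gamma_tg_\tau^t)$ and stores $e_\tau^{t+1}=e_\tau^t+\gamma_tg_\tau^t-y_\tau^t$.
>    - With $y^t=\frac1n\sum_\tau y_\tau^t$, set $x^{t+1}=\operatorname{prox}_{\gamma_t\psi}\big(x^t-y^t-\gamma_t\nabla f(w_j)\big)$.

Let $t^*$ be the first index with $\sum_{t<t^*}\gamma_t\ge\frac12\sum_{t<k}\gamma_t$. A *late average* is a convex combination of $x^0,\dots,x^k$ that gives total weight at least $1/2$ to $x^{t^*},\dots,x^k$. Examples are $x^k$ and

$$\bar x^k=\sum_{t<k}\gamma_tx^{t+1}\Big/\sum_{t<k}\gamma_t.$$

For a constant stepsize, $\bar x^k$ is the output used in [10].

**Assumption 3.1** *Every $f_i^{(\tau)}$ is convex and $L$-smooth, and $\|x^0-x^*\|\le R$.*

In the theorems, $c>0$ and the constants in $O(\cdot)$ are absolute. In all upper bounds, $w_1=x^0$ and each later $w_j$ is the mean of the iterates produced in stage $j-1$.

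**Theorem 1** *Let $Q$ satisfy (2), let Assumption 3.1 hold, and let $T=\delta^2k\ge2^{N+1}$.*

*(i) There is a schedule, depending only on $k,N,\delta,L,R,\sigma$, for which*

$$\mathbb E[P(\bar x^k)-P(x^*)]=O\left(\frac{LR^2}{T^{1-2^{-N}}}+\frac{\sigma R}{\sqrt{\delta k}}\right).$$

*(ii) There is such a schedule with a constant stepsize for which the same bound holds with $T^{N/(N+1)}$ in place of $T^{1-2^{-N}}$.*

Neither power of $T$ can be improved. Call an instance *conic* if Assumption 3.1 holds, $m=1$, all nodes hold the same function, and $\psi$ is the indicator of a closed convex cone.

**Theorem 2** *Let $\delta\le1/2$, $Q=Q_\delta$ and $T=\delta^2k$, and fix any schedule.*

*(i) If $T\ge2^{2^N}$, there is a conic instance, of dimension depending on the schedule, on which every late average $\hat x$ satisfies*

$$P(\hat x)-P(x^*)\ge cLR^2\,T^{-(1-2^{-N})},$$

*however the reference points are chosen.*

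*(ii) If the stepsize is constant and $T\ge2^{22N}$, the same holds with the bound $cLR^2\,T^{-N/(N+1)}$.*

For $N=1$, this shows that the order $1/(\delta\sqrt k)$ in [10] is exact. The aggregate contraction condition of [10, Assumption 2.2] holds on these instances, since the nodes are identical and $Q_\delta$ is deterministic.

Next we let the nodes compute their messages in any way. A *$K$-sparse run* follows Algorithm 1, except that the $y_\tau^t$ are arbitrary vectors satisfying Assumption 2.1.

**Theorem 3** *Let $T=nKk/d\ge4$, and consider $K$-sparse runs with*

$$L\sum_{t<k}\gamma_t\le T^{1+2^{-N}}.\tag{4}$$

*(i) If $d\ge2nK+2$, then for every fixed schedule there is a conic instance in $\mathbb R^d$ on which every late average of every such run has error at least $cLR^2\,T^{-(1-2^{-N})}$.*

*(ii) If $d\ge72nK\log_2^2T$, there is a single conic instance in $\mathbb R^d$ on which every such run, with any schedule, satisfies*

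$$\min_{x\in\operatorname{conv}\{x^0,\dots,x^k\}}P(x)-P(x^*)\ge\frac{cLR^2}{T^{1-2^{-N}}\log_2^4T}.$$

*In particular, the schedule may be random or adaptive.*

*(iii) Let Assumption 3.1 hold, with $m=1$, $nK\le d$ and $T\ge2^{N+1}$. With independently drawn messages $y_\tau^t=\frac dK\operatorname{RandK}(\gamma_tg_\tau^t)$ and a suitable fixed schedule obeying (4), $\bar x^k$ has expected error $O(LR^2\,T^{-(1-2^{-N})})$.*

Condition (4) covers the stepsizes of [10] with $\delta=K/d$. For fixed $N,n,K,d$, it also covers any bounded stepsizes once $k$ is large. Part (i) already applies to Top1 on one node in $\mathbb R^4$.

By (i) and (iii), in this class no form of error compensation beats memoryless sparsification by more than a constant in the worst case. For TopK itself, Theorems 1 and 3 determine the exponent of $k$ but leave a gap in the dependence on $n$ and $K/d$.

**Corollary 4** *(i) Let $m=1$ and $\delta\le1/2$, and fix a sufficiently large constant $C$. Consider the least $N$ for which a predetermined schedule guarantees expected error at most $CLR^2/(\delta^2k)$ at a late average, for all instances and all compressors satisfying (2). As $\delta^2k\to\infty$, this number is $\log_2\log_2(\delta^2k)+O_C(1)$. With a constant stepsize it is $\Theta_C(\log(\delta^2k))$.*

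*(ii) If $\sigma>0$, $\delta^2k\ge8$ and $k\ge(LR/(\sigma\delta))^4$, then two reference points suffice for expected error $O(\sigma R/\sqrt{\delta k})$.*

Part (i) follows because the optimal error exceeds $LR^2/T$ by the factor $T^{2^{-N}}$, or by $T^{1/(N+1)}$ for a constant stepsize. Part (ii) is Theorem 1(i) with $N=2$.

For comparison, [10, Corollary 2] uses $pk=\Omega(\sqrt{\delta k})$ refreshes to reach the leading term in (ii). The saving is in uncompressed rounds and in full passes over the local data. It need not change the order of the total number of bits.

# Appendix

## Appendix A. Error Compensated RDA

**Algorithm 2** uses a constant stepsize $\gamma$ and the messages of Algorithm 1. Writing $w^i$ for the reference point in use at iteration $i$, it sets

$$x^{t+1}=\operatorname{prox}_{(t+1)\gamma\psi}\Big(x^0-\sum_{i\le t}\big(y^i+\gamma\nabla f(w^i)\big)\Big).$$

This is the RDA method of [10] with auxiliary function $\frac12\|x-x^0\|^2$ and $\beta_t=1/\gamma$. We have moved the factor $\gamma$ inside the compressor, which changes neither the class (2) nor $Q_\delta$. The analysis in [10] also uses a constant $\beta_t$, with $1/\beta_t\le\delta/L$.

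**Theorem 5** *Let $m=1$ and $T=\delta k\ge2^{N+1}$.*

*(i) Under (2) and Assumption 3.1, there are refresh times and a stepsize $\gamma\le\delta/L$ for which the mean of $x^{\lceil k/2\rceil},\dots,x^k$ in Algorithm 2 has expected error $O(LR^2\,T^{-2N/(2N+1)})$.*

*(ii) Let $\delta\le1/2$ and $Q=Q_\delta$. For any fixed refresh times and any $\gamma\le\delta/L$, there is a conic instance in $\mathbb R^5$ on which every late average has error at least $cLR^2\,T^{-2N/(2N+1)}$, however the reference points are chosen.*

With constant stepsizes, RDA with $N$ reference points therefore has the same exponent of $k$ as proximal SGD with $2N$.

## Appendix B. Lemmas 6 and 7

Let $B(x)=f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle$. Then $0\le B(x)\le P(x)-P(x^*)$ and $B(x^0)\le LR^2/2$. Write

$$F_t=\mathbb E[P(x^t)-P(x^*)],\qquad B_t=\mathbb EB(x^t),\qquad W_t=\mathbb EB(w^t),\qquad e^t=\tfrac1n\textstyle\sum_\tau e^t_\tau.$$

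We use two standard consequences of Assumption 3.1 [10, (9) and (11)]:

$$\frac1n\sum_\tau\|\nabla f^{(\tau)}(x)-\nabla f^{(\tau)}(w)\|^2\le4L\big(B(x)+B(w)\big),\tag{5}$$

$$\frac1{nm}\sum_{\tau,i}\|\nabla f_i^{(\tau)}(x)-\nabla f^{(\tau)}(x)\|^2\le4LB(x)+2\sigma^2.\tag{6}$$

The next two lemmas adapt Lemmas 5 and 7 of [10] to variable stepsizes.

**Lemma 6** *Suppose $x^{t+1}=\operatorname{prox}_{\gamma_t\psi}(x^t-\gamma_t\tilde g^t-e^t+e^{t+1})$, where $e^0=0$, $\gamma_t\le1/(4L)$, and $\tilde g^t$ is conditionally unbiased for $\nabla f(x^t)$. Then*

$$2\sum_{t<k}\gamma_tF_{t+1}\le R^2+2\sum_{t\le k}\mathbb E\|e^t\|^2+4\sum_{t<k}\gamma_t^2\,\mathbb E\|\tilde g^t-\nabla f(x^t)\|^2.$$

**Lemma 7** *In Algorithms 1 and 2,*

$$\sum_{t\le k}\mathbb E\|e^t\|^2\le\sum_{t<k}\gamma_t^2\Big(\frac{16L}{\delta^2}(B_t+W_t)+\frac{4\sigma^2}\delta\Big).$$

## Appendix C. Proofs of Lemmas 6 and 7

### C.1. Proof of Lemma 6

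Let $\tilde x^t=x^t-e^t$ and $\Delta=x^{t+1}-x^t$. Then $\tilde x^t-\tilde x^{t+1}=\gamma_t(\tilde g^t+\zeta)$ for some $\zeta\in\partial\psi(x^{t+1})$, so

$$2\gamma_t\langle\tilde g^t+\zeta,x^{t+1}-x^*\rangle=\|\tilde x^t-x^*\|^2-\|\tilde x^{t+1}-x^*\|^2+\|e^{t+1}\|^2-\|\Delta+e^t\|^2.$$

We combine this identity with three inequalities:

$$P(x^{t+1})-P(x^*)\le\langle\nabla f(x^t)+\zeta,x^{t+1}-x^*\rangle+\tfrac L2\|\Delta\|^2,$$

$$\|\Delta+e^t\|^2\ge\tfrac12\|\Delta\|^2-\|e^t\|^2,$$

$$2\gamma_t\,\mathbb E\langle\nabla f(x^t)-\tilde g^t,x^{t+1}-x^*\rangle\le4\gamma_t^2\,\mathbb E\|\tilde g^t-\nabla f(x^t)\|^2+\tfrac14\mathbb E\|\Delta\|^2.$$

The last one uses unbiasedness to replace $x^*$ by $x^t$. The total coefficient of $\mathbb E\|\Delta\|^2$ is $\gamma_tL-\frac14\le0$. Summing over $t$ gives the claim. ∎

### C.2. Proof of Lemma 7

Let $\mathcal E_t=\frac1n\sum_\tau\mathbb E\|e_\tau^t\|^2\ge\mathbb E\|e^t\|^2$. Apply (2) and split $g_\tau^t$ into its conditional mean and its noise. Young's inequality, (5) and (6) give

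$$\begin{aligned}\mathcal E_{t+1}&\le(1-\tfrac\delta2)\mathcal E_t+\tfrac{2(1-\delta)}\delta\gamma_t^2\cdot4L(B_t+W_t)+\gamma_t^2(4LB_t+2\sigma^2)\\&\le(1-\tfrac\delta2)\mathcal E_t+\gamma_t^2\big(\tfrac{8L}\delta(B_t+W_t)+2\sigma^2\big).\end{aligned}$$

Since $\mathcal E_0=0$, summing the geometric series proves the lemma. ∎

## Appendix D. Proof of Theorem 1

Algorithm 1 has the form in Lemma 6, with $\tilde g^t$ the mean of the sampled gradients. Put $M=48Lk/T$ and $V=16\sigma^2/\delta$. If all $\gamma_t\le1/M$, then Lemmas 6 and 7 and (6) show that $Z=\sum_{t<k}\gamma_tF_{t+1}$ satisfies

$$2Z\le R^2+\sum_{t<k}\gamma_t^2\big(M(B_t+W_t)+V\big).\tag{7}$$

**Stage lengths.** Note that $k\ge2^{N+1}\ge4N$. Given $q\ge2$ with $q^{N-1}\le k$, let $k_j=\lceil kq^{j-N}/4\rceil$ for $j<N$, and let $k_N$ be the remaining number of iterations. The first $N-1$ lengths sum to at most $k/4+N\le k/2$. Hence

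$$k_N\ge k/2,\qquad k_{j-1}\le k_j\le4qk_{j-1},\qquad k_1\le kq^{1-N}.\tag{8}$$

**Stepsizes.** For (i), take $q=2$ and $h_j=T^{-2^{-j}}/16$. For (ii), take $q=T^{1/(N+1)}$ and $h_j=1/(8q)$. In stage $j$, use the stepsize $\hat\gamma_j=\min\{h_j/M,\ R/\sqrt{Vk}\}$. Then

$$Mk_j\hat\gamma_j^2\le\tfrac12k_{j-1}\hat\gamma_{j-1}\quad(j\ge2),\qquad MLk_1\hat\gamma_1^2\le1.\tag{9}$$

If $\hat\gamma_{j-1}=h_{j-1}/M$, the first inequality follows from (8) and $8qh_j^2=h_{j-1}$. Otherwise $\hat\gamma_j=\hat\gamma_{j-1}$, and it follows from (8) and $M\hat\gamma_j\le1/(8q)$. The second inequality follows from $Tq^{1-N}h_1^2\le1$.

**Summation.** We bound the terms on the right of (7) in four groups.

- For $t\ge1$ we have $M\gamma_t^2\le\gamma_{t-1}$. Inside a stage this holds because $M\gamma_t\le1$, and at a boundary it follows from (8) and (9). So the terms $B_t$ with $t\ge1$ contribute at most $Z$.
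- For $j\ge2$, convexity bounds $k_{j-1}\hat\gamma_{j-1}\mathbb EB(w_j)$ by the part of $Z$ from stage $j-1$. By (9), these reference points contribute at most $Z/2$.
- The terms containing $B(x^0)$ contribute at most $M(k_1+1)\hat\gamma_1^2LR^2/2\le R^2$.
- The terms containing $V$ contribute at most $R^2$.

Thus $Z\le6R^2$. By convexity,

$$\mathbb E[P(\bar x^k)-P(x^*)]\le\frac{12R^2}{k\hat\gamma_N}\le\frac{576LR^2}{Th_N}+12R\sqrt{\frac Vk},$$

which gives both parts. ∎

## Appendix E. Lemmas 8–12

In the lower bounds we take $L=1$, and all instances have $x^*=0$ and $P(x^*)=0$. To recover general $L$ and $R$, replace $f$ by $Ls^2f(\cdot/s)$ and $x^0$ by $sx^0$, and divide the stepsizes by $L$. This multiplies the iterates by $s$ and the errors by $Ls^2$, because the cones, $Q_\delta$ and Assumption 2.1 respect positive scaling.

Write $\Gamma_t=1+\sum_{i<t}\gamma_i$. Let $\phi_\kappa$ and $\chi_\eta$ be the nonnegative convex functions that vanish at $0$ and have derivatives

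$$\phi_\kappa'(s)=\min\{s_+,\kappa\},\qquad\chi_\eta'(s)=\min\{s_+/4,\eta\}.$$

Note that $\chi_\eta(s)\ge\eta s-2\eta^2$. We repeatedly use the following property of projection onto a closed convex cone $\mathcal C$:

$$\nu=\operatorname{proj}_{\mathcal C}(x)-x\quad\Longrightarrow\quad\langle\nu,x'\rangle\ge0\ \text{ for all }x'\in\mathcal C.\tag{10}$$

The first lemma converts a displacement into an error.

**Lemma 8** *Let $\rho>0$. Suppose that for every $\eta>0$ there is an instance with a coordinate $u$ such that $P(x)\ge\eta u-2\eta^2$, all iterates have $u^t\ge0$, and $u^t\ge\rho-\eta\Gamma_t$ for $t\ge t^*$. Then on one of these instances every late average has error at least $\rho^2/(256\,\Gamma_{t^*})$.*

Call an instance *$\kappa$-clocked* if it has the following three properties.

- Its first three coordinates $(z_1,z_2,v)$ start at $(2\kappa,0,2)$.
- The function $f$ is $\phi_\kappa(z_1)$ plus a function of the coordinates after the third.
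- Its cone is the product of the line $\{z_1=\kappa v\}$ and a cone in the other coordinates.

On such an instance the gradient in $z_1$ changes only after a prescribed time. The next lemma shows that this forces the messages to oscillate.

**Lemma 9** *Let $Q=Q_\delta$ with $\delta\le1/2$. Let $t_{j-1}<t\le t_j$, $H=\Gamma_{t_{j-1}}$ and $\kappa=H^{-1/2}$, and assume*

$$\Gamma_t\ge400H,\qquad\max_{i<t}\gamma_i\le\tfrac{39}{40}\Gamma_t.\tag{11}$$

*In Algorithm 1 on a $\kappa$-clocked instance, the second coordinates $y_2^0,\dots,y_2^{t-1}$ of the messages depend only on $\kappa$, $\delta$ and the stepsizes. They satisfy*

$$|y_2^{t-1}|+2\delta\sum_{i<t}|y_2^i|\ge\frac{\kappa\Gamma_t}{160},\qquad\max_{i<t}|y_2^i|\le\frac\kappa\delta\max_{i<t}\gamma_i.$$

A *chain* is an instance with coordinates $(z_1,z_2,v,u_0,\dots,u_\ell)$, parameters $\kappa,\theta\in(0,1]$ and $\eta_1,\dots,\eta_\ell>0$, and

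$$f=\phi_\kappa(z_1)+\sum_{l=1}^\ell\chi_{\eta_l}(u_{l-1}-u_l),\qquad\mathcal C=\{z_1=\kappa v,\ |z_2|\le\theta u_0,\ u_1,\dots,u_\ell\ge0\}.$$

It starts at $(2\kappa,0,2,0,\dots,0)$ or at $(0,0,0,1,0,\dots,0)$, so $\|x^0\|^2\le8$. The function $f$ is 1-smooth, because the Laplacian of a path has norm at most 4.

Say that $\rho>0$ is *reachable at time $t$* if some chain has the following property under Algorithm 1 with $Q_\delta$. Take any $\eta>0$, any $\xi_i\in[0,\eta]$ and any reference points, and subtract $\gamma_i\xi_i$ from the last coordinate before the projection in iteration $i$. Then

$$u_\ell^i\ge\rho-\eta\Gamma_i\qquad(t\le i\le k).$$

Reachability is preserved when $\rho$ decreases or $t$ increases.

**Lemma 10** *Let $\delta\le1/2$ and $C_0=2\cdot10^6$.*

*(a) The value 1 is reachable at time 0.*

*(b) Under the hypotheses of Lemma 9, $\Gamma_t/\sqrt{C_0H(1+\delta^2t)}$ is reachable at time $t$.*

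*(c) If $\rho$ is reachable at time $t<k$, then $\rho\gamma_t/(6\Gamma_t)$ is reachable at time $t+1$.*

Part (c) handles very long steps. It iterates the known fact that such a step overshoots on a Huber function; see [6].

For sparse messages, let $d'\ge2nK$, $a=(1,\dots,1)^\top/\sqrt{d'}$ and $\Pi=I-aa^\top$. Given $H\ge1$ and $\eta>0$, put $\kappa=H^{-1/2}$ and $\theta=k^{-1/2}$. The *block* $(H,\eta)$ has coordinates $(z,v,u)\in\mathbb R^{d'}\times\mathbb R\times\mathbb R$, starts at $(2\kappa a,2,0)$, and is given by

$$f=\phi_\kappa(\langle a,z\rangle)+\eta u,\qquad\mathcal C=\{\langle a,z\rangle=\kappa v,\ \|\Pi z\|\le\theta u,\ u+v\ge0\}.$$

The *plain block* with slope $\eta$ is the block $(1,\eta)$ started at $(0,0,1)$ instead. Blocks are combined by adding their functions on disjoint coordinates and taking the product of their cones. Unused coordinates are constrained to be zero.

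**Lemma 11** *In a $K$-sparse run on a combination of blocks, $U_t=u^t+\eta(\Gamma_t-1)$ is nondecreasing in each block. If $T'\ge2nKk/d'$, $H\ge\Gamma_{t_{j-1}}$ and $t\le t_j$, then the block $(H,\eta)$ satisfies*

$$\Gamma_t^2\le100\max\{1,U_t^2\}\,H\max\{T',H\}.$$

**Lemma 12** *Let $A,T'\ge1$ and $1=s_0\le\dots\le s_N\le(T')^{1+2^{-N}}$. If $s_j^2\le As_{j-1}\max\{T',s_{j-1}\}$ for all $j$, then $s_N\le A(T')^{1-2^{-N}}$.*

## Appendix F. Proofs of Lemmas 8–12

### F.1. Proof of Lemma 8

Take $\eta=\rho/(16\Gamma_k)$. Then $u^t\ge\rho/2$ for $t\ge t^*$, so a late average has $u\ge\rho/4$. Its error is at least $\eta(\rho/4-2\eta)\ge\rho^2/(128\Gamma_k)$. Finally, $\Gamma_k\le2\Gamma_{t^*}$. ∎

### F.2. Proof of Lemma 9

By (3), the error vector has the form $e^i=-b_i(1,\pm1,0,\dots,0)$, with $b_i\ge0$ and $b_0=0$. Projecting the updates onto the line $z_1=\kappa v$ and summing gives

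$$(1+\kappa^2)v^i=2(1+\kappa^2)-\kappa b_i-\kappa\sum_{l<i}\gamma_l\phi_\kappa'(z_1^l).\tag{12}$$

As long as all iterates have $v\ge1$, the derivative $\phi_\kappa'$ equals $\kappa$ on their convex hull. The first two coordinates of $g$ then vanish, and $b$ stays zero. By (12) and induction, $v^i\ge2-\kappa^2\Gamma_i\ge1$ for $i\le t_{j-1}$. Hence $\phi_\kappa'=\kappa$ at each of $w_1,\dots,w_j$.

For $i<t$, put $\Delta_i=\gamma_i(\kappa-\phi_\kappa'(z_1^i))\in[0,\gamma_i\kappa]$. The compressor input has first coordinate $-b_i-\Delta_i$ and second coordinate $\pm b_i$. Thus (3) gives

$$b_{i+1}=(1-\delta)(b_i+\Delta_i/2),\qquad|y_2^i|=b_i+b_{i+1}.\tag{13}$$

Equations (12) and (13), together with the sign rule in (3), form a closed recursion. This proves the claim about dependence. They also give $b_i\le\kappa\max_{l<t}\gamma_l/(2\delta)$ for $i\le t$, which proves the upper bound.

If $\phi_\kappa'(z_1^i)>0$, then $v^i>0$, and (12) gives $\sum_{l<i}\gamma_l\phi_\kappa'(z_1^l)\le4/\kappa=4\kappa H$. Apply this to the last such $i<t$ and use (11):

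$$\sum_{i<t}\Delta_i\ge\kappa\Big(\Gamma_t-1-4H-\max_{i<t}\gamma_i\Big)\ge\kappa\Big(\frac{\Gamma_t}{40}-5H\Big)\ge\frac{\kappa\Gamma_t}{80}.$$

Summing (13) now yields

$$\frac{\kappa\Gamma_t}{160}\le\frac12\sum_{i<t}\Delta_i=b_t+\frac\delta{1-\delta}\sum_{i<t}b_{i+1}\le|y_2^{t-1}|+2\delta\sum_{i<t}|y_2^i|.\qquad∎$$

### F.3. Proof of Lemma 10

The compressor $Q_\delta$ is the identity after the second coordinate. Those coordinates therefore take exact gradient steps before the projection, whatever the reference point is.

**(a)** Take $\ell=0$ and the second starting point. Then $z_1,z_2,v$ stay zero and $u_0^{i+1}=(u_0^i-\gamma_i\xi_i)_+$. Hence $u_0^i\ge1-\eta\Gamma_i$.

**(b)** Take $\ell=0$, the first starting point, $\kappa=H^{-1/2}$, and $\theta=\omega^{-1/2}$ for some $\omega\in\{1,t\}$. The perturbations $\xi_i$ do not affect (12) or (13), so Lemma 9 applies.

Put $U_i=u_0^i+\sum_{l<i}\gamma_l\xi_l$. In the coordinates $(z_2,u_0)$, the projection adds the vector

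$$\nu=(z_2^{i+1}-z_2^i+y_2^i,\ U_{i+1}-U_i).$$

Testing (10) against $(\pm\theta,1)$ gives

$$U_{i+1}-U_i\ge\theta|z_2^{i+1}-z_2^i+y_2^i|\ge\theta|y_2^i|-\theta^2(u_0^i+u_0^{i+1}).$$

The first inequality shows that $U$ is nondecreasing, so $0\le u_0^i\le U_t$ for $i\le t$. Summing over $t-\omega\le i<t$ gives

$$U_t\ge\rho_\omega:=\frac1{3\sqrt\omega}\sum_{i=t-\omega}^{t-1}|y_2^i|.$$

Thus $u_0^i\ge\rho_\omega-\eta\Gamma_i$ for $i\ge t$. The messages $y_2^i$ do not depend on $\omega$, so $\rho=\max\{\rho_1,\rho_t\}$ is reachable at time $t$. By Lemma 9,

$$\frac{\kappa\Gamma_t}{160}\le3\rho(1+2\delta\sqrt t)\le3\rho\sqrt{5(1+\delta^2t)}.$$

The claim follows because $5\cdot480^2\le C_0$.

**(c)** Take a chain that reaches $\rho$ at time $t$. Append a coordinate $u_{\ell+1}$ with $\eta_{\ell+1}=\eta':=\rho/(6\Gamma_t)$. The old coordinates now run as the old chain with the perturbations $\chi_{\eta'}'(u_\ell^i-u_{\ell+1}^i)\in[0,\eta']$. Hence $u_\ell^t\ge\rho-\eta'\Gamma_t$.

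The new coordinate obeys

$$u_{\ell+1}^{i+1}=\big(u_{\ell+1}^i+\gamma_i\chi_{\eta'}'(u_\ell^i-u_{\ell+1}^i)-\gamma_i\xi_i\big)_+,$$

so $u_{\ell+1}^t\le\eta'\Gamma_t$. Therefore $u_\ell^t-u_{\ell+1}^t\ge4\eta'\Gamma_t\ge4\eta'$, and the derivative in iteration $t$ equals $\eta'$. The same recursion then gives $u_{\ell+1}^i\ge\gamma_t\eta'-\eta\Gamma_i$ for all $i\ge t+1$. ∎

### F.4. Proof of Lemma 11

The $u$ and $v$ coordinates of every $g_\tau^i$ vanish, so those of the messages vanish too. Below, $y^i$ denotes the $z$-part of the averaged message in the block.

Let $\nu$ be the vector added by the projection in iteration $i$. Its $u$-coordinate is $U_{i+1}-U_i$. Testing (10) against $(0,0,1)$ proves monotonicity.

**The reference gradients.** We claim that, while $\Gamma_i\le H$,

$$x^i=(\kappa v^ia,\,v^i,\,0),\qquad v^i=2-\frac{\kappa^2(\Gamma_i-1)}{1+\kappa^2}\ge1.$$

The gradient is constant on the convex hull of such points, so by Assumption 2.1 the next message is zero in this block. Projecting the next step onto the cone without the constraint $u+v\ge0$ gives the stated point. That point satisfies the omitted constraint, which proves the claim by induction. Hence $\phi_\kappa'=\kappa$ at $w_1,\dots,w_j$.

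**Sparsity.** The vector $y^i$ has at most $nK$ nonzero entries, so $\langle a,y^i\rangle^2\le\frac{nK}{d'}\|y^i\|^2$. Since $d'\ge2nK$, it follows that $\|\Pi y^i\|^2\ge\frac{d'}{2nK}\langle a,y^i\rangle^2$. With $\lambda=\sqrt{H/\max\{T',H\}}\le1$, we get

$$\theta\|\Pi y^i\|\ge\lambda\kappa\,|\langle a,y^i\rangle|.\tag{14}$$

**One step.** For every unit vector $b\perp a$, the point $(-\lambda\kappa a-\theta b,\,-\lambda,\,1)$ lies in $\mathcal C$. So (10) gives

$$U_{i+1}-U_i\ge\lambda\big(\kappa\langle a,\nu_z\rangle+\nu_v\big)+\theta\|\Pi\nu_z\|.$$

For $i<t_j$ we have $\nu_z=z^{i+1}-z^i+\gamma_i\kappa a+y^i$ and $\nu_v=v^{i+1}-v^i$. By (14), the terms containing the message have a nonnegative sum. Dropping them leaves

$$U_{i+1}-U_i\ge\lambda(1+\kappa^2)(v^{i+1}-v^i)+\lambda\kappa^2\gamma_i-\theta^2(u^i+u^{i+1}).$$

**Summation.** Sum over $i<t$, using $U_0=0$, $u^i\le U_t$, $\theta^2t\le1$ and $v^t\ge-u^t\ge-U_t$. This gives

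$$5U_t\ge\lambda\Big(\frac{\Gamma_t-1}H-4\Big)\ge\lambda\Big(\frac{\Gamma_t}H-5\Big).$$

If $\Gamma_t\ge10H$, then $U_t\ge\lambda\Gamma_t/(10H)$, which gives the claim. Otherwise $\Gamma_t^2<100H^2$, and the claim is immediate. ∎

### F.5. Proof of Lemma 12

Let $\beta=(T')^{2^{-N}}$. If $A\ge\beta^2$, then $s_N\le T'\beta\le AT'/\beta$.

Otherwise we prove $s_j\le A(T')^{1-2^{-j}}$ by induction, starting from $s_0=1$. For $j\le N$, the bound for $j-1$ implies $s_{j-1}\le AT'/\beta^2\le T'$. Hence $s_j^2\le AT's_{j-1}\le A^2(T')^{2-2^{1-j}}$. ∎

## Appendix G. Proof of Theorem 2

If $\rho$ is reachable at time $t^*$, then adding $\eta u_\ell$ to the chain gives instances as in Lemma 8. It therefore suffices to bound $\rho^2/\Gamma_{t^*}$ from below.

**(i)** Define the decreasing sequence

$$\alpha_0=1,\qquad\alpha_j=\min\Big\{\frac{\alpha_{j-1}}{400},\ \sqrt{\frac{\alpha_{j-1}}{2C_0T}}\Big\}.$$

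We prove by induction on $t$ that $\sqrt{\alpha_j\Gamma_t}$ is reachable at time $t$ whenever $t\le t_j$. For $t=0$ this is Lemma 10(a). For $t>0$ it suffices to treat the $j$ with $t_{j-1}<t\le t_j$. Let $H=\Gamma_{t_{j-1}}$. By the induction hypothesis, $\sqrt{\alpha_{j-1}H}$ is reachable at time $t$. There are three cases.

1. Suppose $\gamma_i>\frac{39}{40}\Gamma_t$ for some $i<t$. Then $\Gamma_i<\Gamma_t/40$. Lemma 10(c), applied to $\sqrt{\alpha_j\Gamma_i}$ at time $i$, gives a reachable value whose square is $\alpha_j\gamma_i^2/(36\Gamma_i)\ge\alpha_j\Gamma_t$.

2. Suppose $\Gamma_t<400H$. Then $\alpha_{j-1}H\ge\alpha_j\Gamma_t$.

3. Otherwise (11) holds. Since $1+\delta^2t\le2T$, Lemma 10(b) gives a reachable value with square $\Gamma_t^2/(2C_0HT)$. The larger of this number and $\alpha_{j-1}H$ is at least their geometric mean, which is at least $\alpha_j\Gamma_t$.

This completes the induction. It remains to estimate $\alpha_N$. The numbers $c_j=\alpha_jT^{1-2^{-j}}$ satisfy

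$$c_0=1,\qquad c_j=\min\Big\{\frac{c_{j-1}T^{2^{-j}}}{400},\ \sqrt{\frac{c_{j-1}}{2C_0}}\Big\}.$$

For $j\le N-4$ we have $T^{2^{-j}}\ge2^{16}$, so $c_j\ge1/(2C_0)$. Each of the at most four remaining steps reduces this lower bound by a factor of at most 400. Thus $c_N\ge400^{-4}/(2C_0)$. Taking $t=t^*$ proves (i).

**(ii)** Let the stepsize be $\gamma$. Replace each $t_j$ by $\min\{t_j,t^*\}$, and put $s_j=\Gamma_{t_j}$. Let $A$ be the largest of $1$, $\gamma^2/36$, and the numbers

$$\frac{s_j^2}{C_0s_{j-1}(1+\delta^2t_j)}\qquad\text{with }t_j\ge2\text{ and }s_j\ge400s_{j-1}.$$

For $t_j\ge2$ we have $\gamma\le s_j/2$. Hence $\sqrt A$ is reachable at time $t^*$, by parts (a), (c) and (b) of Lemma 10, respectively.

Put $\epsilon=A/s_N$ and $Y_j=\max\{s_j,A\}$. We claim that

$$Y_j\le C_0(1+\epsilon T)\,Y_{j-1}.$$

This is clear if $s_j\le A$ or $s_j<400s_{j-1}$. If $t_j\le1$, it follows from $s_j\le1+6\sqrt A\le7A$. In the remaining case, $t_j\le ks_j/s_N$ because $t/\Gamma_t$ is increasing. So

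$$s_j^2\le C_0s_{j-1}(A+A\delta^2t_j)\le C_0s_{j-1}s_j(1+\epsilon T),$$

which proves the claim.

Since $Y_0=A$, we obtain $1/\epsilon\le(C_0(1+\epsilon T))^N$. If $\epsilon T<1$, this gives $T<(2C_0)^N<2^{22N}$, contrary to the hypothesis. Therefore $1/\epsilon\le(2C_0\epsilon T)^N$, and $\epsilon\ge T^{-N/(N+1)}/(2C_0)$. ∎

## Appendix H. Proof of Theorem 3

**(i)** Take $d'=d-2\ge d/2$ and $T'=4T$. By (4), $\Gamma_k\le(T')^{1+2^{-N}}$. Put $s_j=\Gamma_{\min\{t_j,t^*\}}$ and

$$A=\max\Big\{100,\ \max_j\frac{s_j^2}{s_{j-1}\max\{T',s_{j-1}\}}\Big\}.$$

If $A=100$, use the plain block. Otherwise use the block $(s_{j-1},\eta)$ for a maximizing $j$. For this $j$ we have $s_j>s_{j-1}$, so $s_{j-1}=\Gamma_{t_{j-1}}$.

In either case, Lemma 11 gives $U_t\ge\rho:=\sqrt A/10$ for all $t\ge t^*$, every $\eta$ and every run. Lemma 12 gives $\rho^2\ge\Gamma_{t^*}(T')^{-(1-2^{-N})}/100$. Now apply Lemma 8.

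**(ii)** Condition (4) and $T\ge4$ give $\Gamma_k\le T^2$. Let $\mathcal G=\{2^i:0\le i\le\lceil2\log_2T\rceil\}$ and $J=|\mathcal G|(|\mathcal G|+1)\le12\log_2^2T$. Put

$$d'=\lfloor d/J\rfloor-2,\qquad T'=4JT,\qquad\epsilon=(T')^{-(1-2^{-N})}/3200.$$

Since $d\ge6JnK$, we have $d'\ge d/(2J)\ge2nK$, and so $T'\ge2nKk/d'$.

For each $\Lambda\in\mathcal G$, let $\eta_\Lambda=\sqrt{\epsilon/\Lambda}$. Include the plain block with slope $\eta_\Lambda$ and the blocks $(H,\eta_\Lambda)$ for all $H\in\mathcal G$. The resulting instance has $J$ blocks, and $\|x^0\|^2\le8J$.

Fix any run and any time $t$. Choose $\Lambda\in\mathcal G$ with $\Lambda/2<\Gamma_t\le\Lambda$. Let $U\ge1$ be the largest value of $U_t$ among the blocks with slope $\eta_\Lambda$, and put $s_j=\Gamma_{\min\{t_j,t\}}$. Then

$$s_j^2\le400U^2s_{j-1}\max\{T',s_{j-1}\}.$$

This is trivial if $s_j=s_{j-1}$. Otherwise it is Lemma 11 for the $H\in\mathcal G$ with $s_{j-1}\le H<2s_{j-1}$.

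Lemma 12 now gives $U^2\ge8\epsilon\Gamma_t\ge4\epsilon\Lambda$. The block attaining $U$ therefore has $u^t\ge U-\eta_\Lambda\Lambda\ge\sqrt{\epsilon\Lambda}$, that is, $\eta_\Lambda u^t\ge\epsilon$.

The sum of the terms $\eta u$ over all blocks is thus at least $\epsilon$ at every iterate. This sum is linear and bounds $P$ from below, so $P\ge\epsilon$ on the convex hull of the iterates. After rescaling, the error is at least $\epsilon LR^2/(8J)$, which proves (ii).

**(iii)** Apply Lemma 6 with $e^t=0$ and $\tilde g^t=\nabla f(w^t)+y^t/\gamma_t$. By independence and (5),

$$\mathbb E\|\tilde g^t-\nabla f(x^t)\|^2\le\frac{4Ld}{nK}(B_t+W_t).$$

So (7) holds with $M=48Lk/T\ge48L$ and $V=0$, and the rest of Appendix D applies unchanged. Its stepsizes satisfy $L\sum_t\gamma_t\le T/48$, so (4) holds. ∎

## Appendix I. Proof of Theorem 5

**(i)** Moving an affine function from $f$ to $\psi$ and subtracting a constant do not change the iterates. We may therefore assume that $f=B\ge0$, $\psi\ge0$ and $P(x^*)=0$. In particular, $\|\nabla f\|^2\le2Lf$. Use the stage lengths (8) with

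$$q=T^{2/(2N+1)},\qquad h=\frac1{22\sqrt q},\qquad\gamma=\frac{h\delta}L.$$

*Virtual iterates.* This step follows [3, Theorem 3.3]. Let $\tilde x^t$ minimize

$$\Phi_t(x)=\tfrac12\|x-x^0\|^2+\gamma\sum_{i<t}\big(f(x^i)+\langle\nabla f(x^i),x-x^i\rangle+\psi(x)\big).$$

The real iterate $x^t$ minimizes $\Phi_t(x)-\langle e^t,x\rangle$, so $\|x^t-\tilde x^t\|\le\|e^t\|$. Strong convexity of $\Phi_t$, smoothness of $f$ and $\gamma L\le1/2$ give

$$\begin{aligned}\min\Phi_{t+1}-\min\Phi_t&\ge\tfrac12\|\tilde x^{t+1}-\tilde x^t\|^2+\gamma P(\tilde x^{t+1})-\tfrac{\gamma L}2\|\tilde x^{t+1}-x^t\|^2\\&\ge\gamma P(\tilde x^{t+1})-\gamma L\|e^t\|^2.\end{aligned}$$

Also $\min\Phi_t+\frac12\|\tilde x^t-x^*\|^2\le\Phi_t(x^*)\le R^2/2$. Hence, for all $t\le k$,

$$\gamma\sum_{i=1}^tP(\tilde x^i)+\tfrac12\|\tilde x^t-x^*\|^2\le X:=\frac{R^2}2+\gamma L\sum_{i\le k}\|e^i\|^2.\tag{15}$$

Smoothness gives $f(x^t)\le2f(\tilde x^t)+L\|e^t\|^2$, and therefore $\gamma\sum_{t\le k}f(x^t)\le3X$.

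*Reference points.* By convexity and (8), $\sum_tW_t\le k_1LR^2/2+4q\sum_tB_t$. Moreover $\gamma Lk_1\le hTq^{1-N}=hq^{3/2}$. Lemma 7 yields

$$\mathbb EX\le\frac{R^2}2+48h^2(1+4q)\,\mathbb EX+8h^3q^{3/2}R^2\le R^2+\tfrac12\mathbb EX.$$

Thus $\mathbb EX\le2R^2$.

*Real iterates.* The optimality condition for $x^t$ provides $\zeta^t\in\partial\psi(x^t)$ with

$$t\gamma\zeta^t=x^0+e^t-x^t-\gamma\sum_{i<t}\nabla f(x^i).$$

By (15) and the Cauchy–Schwarz inequality,

$$t\gamma\|\zeta^t\|\le2\sqrt{2X}+2\|e^t\|+\sqrt{6\gamma LkX}.$$

We have $\gamma Lk=q^N/22\ge1/11$. So for $t\ge k/2$,

$$\psi(x^t)-\psi(\tilde x^t)\le\|\zeta^t\|\,\|e^t\|\le\frac{\|\zeta^t\|^2}{4L}+L\|e^t\|^2=O\Big(\frac X{\gamma k}+L\|e^t\|^2\Big).$$

Together with the bound on $f(x^t)$ and (15), this shows that the mean of $P(x^t)$ over $t\ge k/2$ is $O(X/(\gamma k))$. Its expectation is $O(LR^2q^{-N})$, and convexity of $P$ proves (i).

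**(ii)** Take $L=1$ and coordinates $(z_1,z_2,v,r,u)$. Let $\psi$ be the indicator of the subspace $\{z_1=\kappa v,\ z_2=r\}$. Its proximal map is linear, so Algorithms 1 and 2 coincide. Let

$$f=\phi_\kappa(z_1)+\tfrac14\operatorname{dist}^2\big((r,u),\mathcal W\big)+\chi_\eta(u),\qquad\mathcal W=\{|r|\le\theta u\},\qquad0<\theta\le1.$$

This function is convex and 1-smooth, and $f\ge\eta u-2\eta^2$. With $\nu=\operatorname{proj}_{\mathcal W}(r^i,u^i)-(r^i,u^i)$, the iteration reads

$$u^{i+1}=u^i+\tfrac\gamma2\nu_u-\gamma\chi_\eta'(u^i),\qquad r^{i+1}=r^i+\tfrac\gamma4\nu_r-\tfrac12y_2^i.$$

By (10), $\nu_u\ge\theta|\nu_r|\ge0$. Hence $u^i$ stays nonnegative, and $U_i=u^i+\gamma\sum_{l<i}\chi_\eta'(u^l)$ is nondecreasing. Starting at $(0,0,0,0,1)$ gives $U_i\ge1$ for all $i$.

Now let $t_{j-1}<t\le t_j$ and $H=\Gamma_{t_{j-1}}$, and suppose that $\Gamma_t\ge400H$. Choose $\kappa=H^{-1/2}$ and $\theta=\Gamma_t^{-1/2}$, and start at $(2\kappa,0,2,0,0)$. Lemma 9 applies, and it gives $|y_2^i|\le\kappa$ because $\gamma\le\delta$. So

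$$2\delta\sum_{i<t-1}|y_2^i|\ge\frac{\kappa\Gamma_t}{160}-2\kappa\ge\frac{\kappa\Gamma_t}{800}.$$

Since $(0,u^i)\in\mathcal W$, we have $\|\nu\|\le|r^i|$, and thus $|y_2^i|\le3|r^i|+2|r^{i+1}|$. Since $(r^i,u^i)+\nu\in\mathcal W$, we have

$$|r^i|-\theta u^i\le|\nu_r|+\theta\nu_u\le2\nu_u/\theta.$$

Therefore $U_{i+1}-U_i\ge\frac{\gamma\theta}4(|r^i|-\theta U_t)$ for $i<t$. Summing, and using $\gamma t\theta^2\le1$, gives

$$U_t\ge\frac{\gamma\theta}5\sum_{i<t}|r^i|\ge\frac{\gamma\theta}{25}\sum_{i<t-1}|y_2^i|\ge\frac{\gamma}{C_1\delta}\sqrt{\frac{\Gamma_t}H},\qquad C_1=40000.$$

Put $s_j=\Gamma_{\min\{t_j,t^*\}}$. Let $\rho$ be the largest of $1$ and the numbers $\frac\gamma{C_1\delta}\sqrt{s_j/s_{j-1}}$. If $\rho>1$, the maximizing $j$ has $s_j\ge400s_{j-1}$. In both cases, one of the two constructions satisfies the hypotheses of Lemma 8 with this $\rho$.

It remains to bound $\epsilon=\rho^2/s_N$. If $\gamma k\le1$, then $\epsilon\ge1/2$. Otherwise $s_N\le2\gamma k$, so $\rho\delta/\gamma\le2T\rho/s_N\le2T\epsilon$. By the definition of $\rho$,

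$$\frac1\epsilon\le s_N\le\Big(\frac{C_1\rho\delta}\gamma\Big)^{2N}\le(2C_1T\epsilon)^{2N}.$$

Hence $\epsilon\ge T^{-2N/(2N+1)}/(2C_1)$. ∎
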